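# ℓ₂ Error Bounds for the Elastic Net beyond the Smallest Restricted Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual $\ell_2$ error bounds for the Elastic Net are governed by the smallest restricted eigenvalue of the design, so a single linear relation among the relevant predictors makes them trivial. We prove bounds that hold for every normalized design, for arbitrary coefficient magnitudes and for all but a small fraction of the sign patterns, under symmetric sub-Gaussian noise. In an $s$-sparse model, the restricted eigenvalue condition may fail on a set of directions, at a price proportional to the square root of the entropy of that set. In a weakly sparse model, the reciprocal of the smallest eigenvalue is replaced by a weighted average of reciprocal eigenvalues. Collinearity among irrelevant predictors costs only logarithmic factors. The bounds are sharp up to logarithms. We also give designs with $p\gg n$ on which the Elastic Net attains the usual sparse rate, while the Lasso with any tuning parameter is worse by a factor of order $\sqrt s$.

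*Key words and phrases:* Lasso; naive Elastic Net; Elastic Net; restricted eigenvalue; generic signs; minimax rate

## 1. Introduction

Penalized least squares is a standard tool when the number of predictors $p$ exceeds the sample size $n$. The Lasso (Tibshirani (1996)) uses an $\ell_1$ penalty. The Elastic Net (Zou and Hastie (2005)) adds a ridge penalty to cope with collinear predictors. Its estimation error was studied by Bunea (2008), Hebiri and van de Geer (2011), and Liu and Jia. In this paper we ask how much collinearity it can tolerate without losing its $\ell_2$ rate.

Consider the model
$$Y=X\beta^*+\epsilon, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ is a fixed matrix with columns $X_j$.

**Definition 1.** *For $q\in(0,1]$, let $\mathbb B_q(R_q)=\{\beta:\sum_j|\beta_j|^q\le R_q\}$. We call $\beta^*$ weakly sparse if it lies in such a ball, and $s$-sparse if it has at most $s$ non-zero entries.*

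The naive Elastic Net is
$$\hat\beta(naive)\in\arg\min_\beta\Big\{\frac1n\|Y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\Big\}. \tag{1.2}$$
The Elastic Net is $\hat\beta(EN)=(1+\lambda_2)\hat\beta(naive)$, and the Lasso is the case $\lambda_2=0$.

Let $\beta^*$ be $s$-sparse, let $B=\max_j|\beta_j^*|$, let $\sigma$ be the noise level, and let $\kappa$ be the restricted eigenvalue of $X$. For $\lambda_1=8\sigma\sqrt{\log p/n}$ and $16\lambda_2B\le\lambda_1$, Liu and Jia prove
$$\|\hat\beta(naive)-\beta^*\|_2\le\frac{16\sigma}{\kappa+\lambda_2}\sqrt{\frac{s\log p}{n}}, \tag{1.3}$$
together with an analogue for $\mathbb B_q(R_q)$. They conclude that the gain over the Lasso is small. Indeed, when $\kappa=0$ the right side of (1.3) is at least $32B\sqrt s$, which exceeds the error of the zero estimator.

Several refinements are known for the Lasso. Ye and Zhang (2010) replace $\kappa$ by cone invertibility factors, and Bellec, Lecué and Tsybakov (2018) replace $\log p$ by $\log(p/s)$. Both bounds still depend on the worst direction in a cone. Pathak and Ma (2024) find the minimax dependence on the smallest eigenvalue when $p\le n$. Lecué and Shang (2026) obtain signal-specific rates for Gaussian designs with diagonal covariance. For the Elastic Net, signal-specific errors can be read from the closed form in Jia and Yu (2010), which needs an irrepresentable condition and a lower bound on the non-zero coefficients.

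We show that the worst direction matters only for exceptional sign patterns of $\beta^*$. For the other patterns we obtain the following.

1. If the restricted eigenvalue condition holds modulo a subspace of dimension $d\ge1$, then (1.3) holds up to an additional term of order $B\sqrt d$. This term is unavoidable, and the Lasso does not attain it.
2. For all three estimators, $(\kappa+\lambda_2)^{-1}$ can be replaced by a weighted average over the $s$ smallest eigenvalues.
3. Up to logarithmic factors, curvature is needed only in the relevant coordinates.

Random signs were used by Tropp (2008) and Candès and Plan (2009) for incoherent designs. We need no incoherence, no irrepresentable condition and no lower bound on the coefficients.

Section 2 gives a general error bound. Section 3 derives rates under exact and weak sparsity, followed by lower bounds. Section 4 concludes, and all proofs are in the Appendix.

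## 2. General Error Bounds

Write $W=X^TX/n+\lambda_2I$, $b_j=|\beta_j^*|$ and $\hat\Delta=\hat\beta(naive)-\beta^*$. The letters $c,C$ denote positive absolute constants. We assume the following throughout.

**(A1)** $p\ge n\ge2$, and $\|X_j\|_2\le\sqrt n$ for all $j$.

**(A2)** $P(|\langle u,\epsilon\rangle|\ge x)\le2\exp(-x^2/(2\sigma^2))$ for all unit vectors $u$ and all $x>0$.

**(A3)** $\lambda_1=8\sigma\sqrt{\log p/n}$, $0\le\lambda_2\le1$ and $16\lambda_2\max_jb_j\le\lambda_1$.

Apart from $p\ge n$ and $\lambda_2\le1$, these are the normalization, noise and tuning conditions of Liu and Jia for the naive Elastic Net. We add a symmetry condition.

**(G)** The magnitudes $b_j$ are fixed and arbitrary. We have $\beta_j^*=\varsigma_jb_j$ and $\epsilon_i=\eta_i|\epsilon_i|$, where $\omega=(\eta,\varsigma)$ is uniform on $\{\pm1\}^{n+p}$ and independent of $(|\epsilon_i|)_{i\le n}$.

Independent symmetric errors satisfy the condition on $\epsilon$. The randomness of $\varsigma$ is a way of counting. By Markov's inequality, a bound that fails with probability $\delta$ under (G) holds, for all but a fraction $\sqrt\delta$ of the sign patterns, with probability at least $1-\sqrt\delta$ over the noise.

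### 2.1. Review of two tools

**Restricted strong convexity.** For a set $S$ of coordinates, let
$$\mathcal C=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1+4\|\beta^*_{S^c}\|_1\}. \tag{2.1}$$
The argument of Negahban et al. (2009), as applied by Liu and Jia, shows that $\hat\Delta\in\mathcal C$. It then requires $v^TWv\ge\gamma\|v\|_2^2$ for every $v\in\mathcal C$ of a critical length. We will keep the first step and relax the second.

**Concentration.** We use the following inequality of Talagrand; see Ledoux (2001, Corollary 4.10).

**Theorem 1 (Talagrand).** *Let $\omega$ be uniform on $\{\pm1\}^m$, and let $f:\mathbb R^m\to\mathbb R$ be convex or concave and $\ell$-Lipschitz in the Euclidean norm. If $M$ is a median of $f(\omega)$, then*
$$P(|f(\omega)-M|\ge x)\le4\exp(-x^2/(16\ell^2)).$$

### 2.2. Elastic Net

The error $\hat\Delta$ minimizes the convex function
$$H(v)=v^TWv-\frac2n\epsilon^TXv+2\lambda_2\langle\beta^*,v\rangle+\lambda_1(\|\beta^*+v\|_1-\|\beta^*\|_1). \tag{2.2}$$
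Fix sets $S\subseteq T\subseteq\{1,\dots,p\}$, an integer $s\ge1$ and numbers $\tau\ge0$, $r>0$ such that
$$|S|\le s,\qquad\|\beta^*_{S^c}\|_\infty\le\tau,\qquad\|\beta^*_{S^c}\|_1\le s\tau,\qquad r\ge\sqrt s\max(\lambda_1,16\tau). \tag{2.3}$$
The set $T$ contains the coordinates in which curvature will be required. The main cases are $T=\{1,\dots,p\}$ and $T=S$. Define
$$\mathcal K=\{v:\|v_T\|_2\le r,\ \|v\|_1\le5\sqrt s\,r,\ v^TWv\le\lambda_1\sqrt s\,r\},$$
$$\mathcal F=\{v\in\mathcal C\cap\mathcal K:\|v_T\|_2=r\}.$$
For $r>\lambda_1\sqrt s/\gamma$, restricted strong convexity forces $\mathcal F$ to be empty. We only need $\mathcal F$ to be small, in a sense measured by the next definition.

**Definition 2.** *The gap of a closed set $E\subseteq\mathbb R^p$ is $g(E)=\inf\{D(v,w):v,w\in E\cap\mathcal K\}$, with $\inf\emptyset=\infty$, where*
$$D(v,w)=\frac14(v+w)^TW(v+w)+\lambda_1\sum_{j:\,v_jw_j>0}\big(\min(|v_j|,|w_j|)-b_j\big)_+.$$

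All sets below may depend on $X$ and $b$, but not on the signs or the noise.

**Lemma 1.** *Condition on values $|\epsilon_i|\le2\sigma\sqrt{\log p}$. For every closed set $E$, the probability that some minimizer of $H$ over $\mathcal K$ lies in $E$ is at most*
$$\pi(E):=12\exp\Big\{-\Big(\frac{g(E)}{32\lambda_1r}\Big)^2\Big\}.$$

The proof compares the minimum of $H$ over $E\cap\mathcal K$ with its minimum over $\mathcal K$. Locating an optimizer through concentration of optimal values is an idea used by Chatterjee (2014) and by Thrampoulidis, Oymak and Hassibi (2015). Our additional step is to reflect $E$ through the origin, which separates the two minima for an arbitrary design without evaluating either.

**General convergence rate for the Elastic Net.** Put $\delta_p=2p^{-1/8}+2p^{-1}+16p^{-2}$.

**Proposition 1.** *Assume (2.3), and let the closed sets $E_1,\dots,E_N$ cover $\mathcal F$. With probability at least $1-\delta_p-\sum_i\pi(E_i)$, every solution of (1.2) satisfies*
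$$\|\hat\Delta_T\|_2\le r,\qquad\|\hat\Delta_{T^c}\|_2\le65\,r\sqrt{\log p\,\log(es)}. \tag{2.4}$$
*On the same event, $\hat\beta(EN)-\beta^*$ satisfies (2.4) with $3r$ in place of $r$.*

## 3. Convergence Rates under Sparsity Assumptions

We state the bounds for the naive Elastic Net. By Proposition 1, they hold for the Elastic Net with an extra factor 3.

### Convergence rates under exact sparsity

Let $S$ be the support of $\beta^*$, with $|S|\le s$, and let $T\supseteq S$. For $\kappa\in(0,1]$, the set of *weak directions* is
$$\mathcal B(\kappa)=\{v_T:\ \|v_{S^c}\|_1\le3\|v_S\|_1,\ \|v_T\|_2=1,\ \|Xv\|_2^2/n\le\kappa/2\}.$$
Let $N(\kappa)$ be the least number of half-spaces $\{x:\langle u,x\rangle\ge1/2\}$, with $\|u\|_2=1$, that cover $\mathcal B(\kappa)$. This number is always finite. It is zero under the restricted eigenvalue condition with constant $\kappa$.

**Theorem 2.** *Let $\kappa\in(0,1]$ and $\alpha\in(0,1)$. With probability at least $1-\delta_p-\alpha$, the bounds (2.4) hold with*
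$$r=\max\Big\{\frac{16\sigma}{\kappa+\lambda_2}\sqrt{\frac{s\log p}{n}},\ \ 128\,\frac{\lambda_1}{\lambda_2}\sqrt{\log\Big(1+\frac{12N(\kappa)}{\alpha}\Big)}\Big\}. \tag{3.1}$$
*The second term is read as zero if $N(\kappa)=0$. Otherwise we require $\lambda_2>0$.*

**Corollary 1.** *Take $T=\{1,\dots,p\}$, and assume the following.*

*(a) There is a subspace $U$ of dimension $d$ such that every element of $\mathcal B(\kappa)$ is within distance $1/\sqrt2$ of $U$. This holds, in particular, if*
$$\|Xv\|_2^2/n\ge\kappa\,\mathrm{dist}(v,U)^2\quad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.$$

*(b) $\lambda_2=\lambda_1/(16B)$ for some $B\ge\max(\max_jb_j,\lambda_1/16)$.*

*Then, with probability at least $1-\delta_p-\alpha$,*
$$\|\hat\Delta\|_2\le\max\Big\{\frac{16\sigma}{\kappa+\lambda_2}\sqrt{\frac{s\log p}{n}},\ CB\sqrt{d+\log(2/\alpha)}\Big\}. \tag{3.2}$$

**Remarks.** When $N(\kappa)=0$ and $T=\{1,\dots,p\}$, Theorem 2 is exactly (1.3), and its proof does not need (G). For fixed $\alpha$, the same bound survives as long as $\log N(\kappa)$ is at most a small multiple of $s\lambda_2^2/(\kappa+\lambda_2)^2$ and this quantity is large. If the relevant columns satisfy $d$ exact linear relations and (a) holds, the order $B\sqrt s$ given by (1.3) drops to $B\sqrt d$ plus the usual sparse rate.

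The case $T=S$ improves on earlier bounds even when $N(\kappa)=0$. It needs only $\|Xv\|_2^2/n\ge\kappa\|v_S\|_2^2$ on the cone, which is the condition of Bickel, Ritov and Tsybakov (2009) at the single support $S$. This condition allows, for example, duplicated irrelevant columns. The earlier $\ell_2$ bounds available under it have order $\lambda_1s/\kappa$, through the $\ell_1$ error, or $\lambda_1\sqrt{s/(\kappa\lambda_2)}$, as in Hebiri and van de Geer (2011). Theorem 2 gives $\lambda_1\sqrt s/\kappa$ up to logarithms.

### Convergence rates under weak sparsity

Fix an integer $s\le p$. Let $S$ index the $s$ largest $b_j$, and let $T\supseteq S$. Suppose that, for some $|T|\times|T|$ matrix $0\preceq\Gamma\preceq I$ and some $\kappa_2\ge0$,
$$\frac{\|Xv\|_2}{\sqrt n}\ge\|\Gamma^{1/2}v_T\|_2-\sqrt{\frac{\kappa_2\log p}{n}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^p. \tag{3.3}$$
Liu and Jia assume this with $T=\{1,\dots,p\}$ and $\Gamma=\kappa_1I$. We allow $\Gamma$ to be singular.

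For example, let the rows of $X$ be i.i.d. $N(0,\Sigma)$. Raskutti, Wainwright and Yu (2010, Theorem 1) show that the inequality in (3.3) holds with $T=\{1,\dots,p\}$, $\Gamma=\Sigma/16$ and $\kappa_2=81\max_j\Sigma_{jj}$, with probability at least $1-Ce^{-cn}$. Truncating the eigenvalues of $\Gamma$ at 1 preserves it.

Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $\Gamma$, and set
$$\gamma_k=\lambda_2+\frac{\theta_k}{2}\,\mathbb I\Big[\theta_k\ge\frac{200\kappa_2s\log p}{n}\Big].$$

**Theorem 3.** *Let $\beta^*\in\mathbb B_q(R_q)$ with $q\in(0,1]$. Assume (3.3) and $\gamma_1>0$. For every $t>0$, with probability at least $1-\delta_p-e^{-t}$, the bounds (2.4) hold with*
$$r=400\lambda_1\Big(\sum_{k=1}^s\frac1{\sqrt k\,\gamma_k}+\frac{\sqrt{\min(t,s)}}{\gamma_1}\Big)+16R_q^{1/q}s^{1/2-1/q}. \tag{3.4}$$
*The last term may be dropped if $\beta^*$ is $s$-sparse.*

**Corollary 2.** *In Theorem 3, take $T=\{1,\dots,p\}$, and suppose that all but $d$ eigenvalues of $\Gamma$ are at least $\kappa_1>0$. Put $\gamma=\kappa_1/2+\lambda_2$ and $s=\lceil R_q(\lambda_1/\gamma)^{-q}\rceil$. Assume $R_q\ge(\lambda_1/\gamma)^q$, $s\le p$ and $200\kappa_2s\log p\le\kappa_1n$. Then, with probability at least $1-\delta_p-e^{-t}$,*
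$$\|\hat\Delta\|_2\le C\sqrt{R_q}\Big(\frac{\sigma^2\log p}{\gamma^2n}\Big)^{\frac12-\frac q4}+\frac{C\lambda_1}{\gamma_1}\sqrt{\min(d+t,s)}.$$

**Remarks.** The expression in parentheses in (3.4) never exceeds $3\sqrt s/\gamma_1$. For $d=0$, Corollary 2 recovers the weak sparsity rate of Liu and Jia.

The gain can be polynomial. If $\gamma_k\asymp(k/s)^a$ with $0<a<1/2$ and $t$ is fixed, that expression has order $\sqrt s$, whereas $\sqrt s/\gamma_1\asymp s^{1/2+a}$. This applies to the Lasso as well. The role of the ridge penalty is to guarantee $\gamma_1\ge\lambda_2$, however small $\theta_1$ is.

### Comparison with the Lasso and lower bounds

Let $\Pi$ be an orthogonal projection of $\mathbb R^s$ whose kernel $U$ has dimension $d$, and consider
$$X=\begin{pmatrix}\sqrt n\,\Pi&0\\0&X_0\end{pmatrix}. \tag{3.5}$$
We require the columns of $X_0$ to have norm at most $\sqrt n$, and
$$\|X_0w\|_2/\sqrt n\ge\sqrt{\kappa_1}\|w\|_2-\sqrt{\kappa_2\log p/n}\,\|w\|_1\quad\text{for all }w,$$
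where $0<\kappa_1\le1$ and $128\kappa_2s\log p\le\kappa_1n$. When $n\ge Cs\log p$, a matrix with i.i.d. $N(0,1/2)$ entries has these properties with high probability, with absolute constants $\kappa_1,\kappa_2$. Thus $p\gg n$ is allowed.

**Proposition 2.** *For the design (3.5), condition (a) of Corollary 1 holds with $\kappa=\kappa_1/4$ for every support of size at most $s$. Let $B\ge\lambda_1$.*

*(a) Let $s$ be odd, let $U$ be spanned by $(1,\dots,1)$, and let $b_j=B\,\mathbb I[j\le s]$. For every sign pattern, with probability at least $1-2/p$, all Lasso solutions at all positive tuning parameters satisfy*
$$\|\hat\beta(Lasso)-\beta^*\|_2\ge B\sqrt{s/8}.$$

*(b) Let $1\le d\le s/2$ and $p\ge2s$. Let $U$ be spanned by $e_{2i-1}-e_{2i}$, $i\le d$, and let $\epsilon\sim N(0,\sigma^2I)$. For every estimator $\tilde\beta$ there is an $s$-sparse $b$ with $\max_jb_j\le B$ such that, under (G), with probability at least $1/8$,*
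$$\|\tilde\beta-\beta^*\|_2\ge c\max\Big\{\sigma\sqrt{\frac{s\log(p/s)}{n}},\ B\sqrt d\Big\}.$$

By (b), the rate (3.2) is minimax optimal when $\kappa$ is a constant and $\log(p/s)\asymp\log p$.

In (a), the relevant columns sum to zero, as centered dummy variables do. Take $B=\lambda_1\sqrt s$. The Elastic Net then has error of order at most $\lambda_1\sqrt s$, while even the best-tuned Lasso has error of order at least $\lambda_1s$. Some sign patterns must be excluded here: when all signs agree, $\beta^*$ and $-\beta^*$ generate the same data.

Finally, we examine the logarithms in (2.4) and the sum in (3.4).

**Proposition 3.** *Let $\epsilon=0$, which is allowed by (A2) and (G), and let $S=\{1,\dots,s\}$.*

*(a) Let $m\ge8$ divide $s$, let $\lambda_2=0$, and let $b_j=\lambda_1\mathbb I[j\le s]$. There is a design satisfying (A1), with $p=s+2^{m-1}s/m$ and $\|Xv\|_2^2/n\ge\|v_S\|_2^2/2$ for all $v$, on which $\|\hat\Delta_{S^c}\|_2=\lambda_1\sqrt{sm}/8$ for every sign pattern. There is also such a design with $p=2s$ on which $\|\hat\Delta_{S^c}\|_2=\lambda_1s/8$ for one sign pattern.*

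*(b) Let $X=\sqrt n\,\mathrm{diag}(\theta_k)^{1/2}$, $\kappa_2=0$, $\lambda_2>0$ and $b_j=\mathbb I[j\le s]\,\lambda_1/(16\lambda_2)$. For every sign pattern,*
$$\|\hat\Delta\|_2\ge\frac{\lambda_1}{16}\Big(\sum_{k\le s}\gamma_k^{-2}\Big)^{1/2}\ge\frac{\lambda_1}{16\sqrt{\log(es)}}\sum_{k\le s}\frac1{\sqrt k\,\gamma_k}.$$

In (a) we have $m\asymp\log p$ whenever $s\le2^m$. Hence the factor $\sqrt{\log p}$ in (2.4) cannot be removed.

## 4. Conclusion

For most sign patterns, the $\ell_2$ error of the Elastic Net depends on how many weak directions the design has, and a few very weak ones do little harm. Even the small ridge penalty allowed by Liu and Jia can then improve on the Lasso by a factor of order $\sqrt s$.

The results have some limits. They require symmetric noise, and they provably cannot hold for all sign patterns. Our bounds contain $\log p$ where $\log(p/s)$ may suffice. A factor $\sqrt{\log(es)}$ separates (2.4) and the sum in (3.4) from Proposition 3. We have also treated the rescaled Elastic Net only under the tuning condition (A3).

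## Appendix: Proofs

We use one standard consequence of the volume bound for $1/2$-nets. The unit sphere of $\mathbb R^k$ contains a set $\mathcal N_k$ with $|\mathcal N_k|\le5^k$ such that
$$\max_{u\in\mathcal N_k}\langle u,x\rangle\ge\tfrac78\|x\|_2\quad\text{for all }x\in\mathbb R^k. \tag{5.1}$$
Note also that (2.3) gives $\|\beta^*_{S^c}\|_2\le\sqrt s\,\tau\le r/16$.

### Proof of Lemma 1

Let $\psi_j(x)=\max(-b_j,\min(x,b_j))$. Considering $|x|\le b_j$ and $|x|>b_j$ separately gives
$$|\varsigma_jb_j+x|-b_j=\varsigma_j\psi_j(x)+(|x|-b_j)_+.$$
Hence $H(v)=h(v)+\langle\omega,F(v)\rangle$, where
$$h(v)=v^TWv+\lambda_1\sum_j(|v_j|-b_j)_+,$$
$$F_i(v)=-\tfrac2n|\epsilon_i|(Xv)_i\quad(i\le n),\qquad F_{n+j}(v)=\lambda_1\psi_j(v_j)+2\lambda_2b_jv_j\quad(j\le p).$$
The function $h$ is even and $F$ is odd.

We first bound $\|F(v)\|_2$ for $v\in\mathcal K$. Since $\|Xv\|_2^2/n\le\lambda_1\sqrt s\,r\le r^2$, the first $n$ coordinates have norm at most $4\sigma r\sqrt{\log p/n}=\lambda_1r/2$. By (A3), the coordinates $n+j$ with $j\in S$ have norm at most $9\lambda_1r/8$. On $S^c$, the terms $\lambda_1\psi_j(v_j)$ have norm at most $\lambda_1\|\beta^*_{S^c}\|_2\le\lambda_1r/16$. The remaining terms satisfy
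$$\sum_{j\notin S}(2\lambda_2b_jv_j)^2\le4\cdot\frac{\lambda_1}{16}\,\tau\,\lambda_2\|v\|_2^2\le\frac{\lambda_1^2\tau\sqrt s\,r}{4}\le\Big(\frac{\lambda_1r}8\Big)^2.$$
Adding these four bounds gives $\|F(v)\|_2\le2\lambda_1r$.

We may assume that $E\cap\mathcal K\neq\emptyset$, that $g=g(E)>0$ and that $\pi(E)<1$. Let $\Phi_+(\omega)$, $\Phi_-(\omega)$ and $\Phi_0(\omega)$ be the minima of $h(v)+\langle\omega,F(v)\rangle$ over the compact sets $E\cap\mathcal K$, $(-E)\cap\mathcal K$ and $\mathcal K$. Each is a concave, $2\lambda_1r$-Lipschitz function of $\omega\in\mathbb R^{n+p}$.

Since $\mathcal K$ is symmetric, $\Phi_-(\omega)=\Phi_+(-\omega)$. So $\Phi_+$ and $\Phi_-$ have a common median $M$. Let $M_0$ be a median of $\Phi_0$. By Theorem 1, each of the three variables deviates from its median by $g/4$ or more with probability at most $\pi(E)/3$.

For real $x,y$, the quantity $(|x|+|y|-|x+y|)/2$ is non-negative, and it equals $\min(|x|,|y|)$ when $xy\le0$. Apply this with $x=\beta_j^*+v_j$ and $y=\beta_j^*-w_j$, and use the parallelogram identity for the quadratic term of (2.2). For every sign vector $\omega$, we get
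$$\frac{H(v)+H(-w)}2-H\Big(\frac{v-w}2\Big)\ge D(v,w).$$
If $v,w\in E\cap\mathcal K$, then $(v-w)/2\in\mathcal K$. Therefore
$$\tfrac12(\Phi_++\Phi_-)\ge\Phi_0+g. \tag{5.2}$$

Because $\pi(E)<1$, there is a sign vector at which all three deviations are smaller than $g/4$. Evaluating (5.2) there gives $M>M_0+g/2$. Thus, outside an event of probability at most $2\pi(E)/3$,
$$\Phi_+>M-g/4>M_0+g/4>\Phi_0.$$
In that case no minimizer over $\mathcal K$ lies in $E$. ∎

### Proof of Proposition 1

By (A1), (A2) and the union bound, with probability at least $1-2p^{-1/8}-2p^{-1}$,
$$\|X^T\epsilon\|_\infty/n\le3\lambda_1/16,\qquad\|\epsilon\|_\infty\le2\sigma\sqrt{\log p}. \tag{5.3}$$

Put $x_k=64r\sqrt{\log p/k}$. For each set $J$ of $k$ coordinates and each $z\in\{\pm1\}^J$, define
$$E_{J,z}=\{v:z_jv_j\ge b_j+x_k\text{ for all }j\in J\}.$$
The second term of $D$ gives $g(E_{J,z})\ge\lambda_1kx_k$, so $\pi(E_{J,z})\le12p^{-4k}$. There are at most $p^{2k}$ such sets for each $k$. The values $\pi(E_{J,z})$ therefore sum to at most $16p^{-2}$.

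By Lemma 1, with the probability stated in the proposition, (5.3) holds and no minimizer of $H$ over $\mathcal K$ lies in any $E_i$ or $E_{J,z}$. We work on this event.

Let $v$ minimize $H$ over $\mathcal K$. Write $H(v)=v^TWv+G(v)$, where $G$ is convex and $G(0)=0$. For $0<a<1$,
$$H(v)\le H(av)\le a^2v^TWv+aG(v).$$
Rearranging, dividing by $1-a$ and letting $a\uparrow1$ gives $2v^TWv+G(v)\le0$. By (5.3) and (A3),
$$G(v)\ge-\frac{\lambda_1}2\|v\|_1+\lambda_1\big(\|v_{S^c}\|_1-\|v_S\|_1-2\|\beta^*_{S^c}\|_1\big).$$
It follows that
$$0\le v^TWv\le\frac{\lambda_1}4\big(3\|v_S\|_1+4\|\beta^*_{S^c}\|_1-\|v_{S^c}\|_1\big).$$
Hence $v\in\mathcal C$, $\|v\|_1\le\frac{17}4\sqrt s\,r$ and $v^TWv\le\frac{13}{16}\lambda_1\sqrt s\,r$. Since $v$ avoids every $E_i$, it is not in $\mathcal F$, so $\|v_T\|_2<r$.

Every minimizer over $\mathcal K$ is thus an interior point of $\mathcal K$, and hence a global minimizer. The set of global minimizers is convex, meets the interior of $\mathcal K$ and misses its boundary. So it lies inside $\mathcal K$, which proves the first bound in (2.4).

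Let $w_1\ge w_2\ge\cdots$ be the numbers $(|\hat\Delta_j|-b_j)_+$ in decreasing order. Since $\hat\Delta$ avoids every $E_{J,z}$, we have $w_k\le x_k$. We also have $w_k\le\|\hat\Delta\|_1/k\le5\sqrt s\,r/k$. Using the first bound for $k\le s$ and the second for $k>s$ gives
$$\|w\|_2^2\le64^2r^2\log p\,\log(es)+25r^2.$$
The second bound in (2.4) follows from $\|\hat\Delta_{T^c}\|_2\le\|w\|_2+r/16$.

Finally, $\hat\beta(EN)-\beta^*=(1+\lambda_2)\hat\Delta+\lambda_2\beta^*$. Here $\lambda_2\le1$ and $\lambda_2\|\beta^*\|_2\le\lambda_1\sqrt s/16+r/16\le r/8$, which gives the last claim. ∎

### Proof of Theorem 2 and Corollary 1

Take $\tau=0$ and put $\gamma=\kappa+\lambda_2\le2$. The first term of (3.1) equals $2\lambda_1\sqrt s/\gamma$, so (2.3) holds. If $v\in\mathcal F$, then
$$\|Xv\|_2^2/n+\lambda_2r^2\le v^TWv\le\lambda_1\sqrt s\,r\le\gamma r^2/2.$$
Hence $v_T/r\in\mathcal B(\kappa)$. So $\mathcal F$ is covered by $N(\kappa)$ sets $E_i=\{v:\langle u_i,v_T\rangle\ge r/2\}$ with $\|u_i\|_2=1$.

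Each $E_i$ is convex and $W\succeq\lambda_2I$, so $g(E_i)\ge\lambda_2r^2/4$. By (3.1),
$$\sum_i\pi(E_i)\le12N(\kappa)\exp\Big\{-\Big(\frac{\lambda_2r}{128\lambda_1}\Big)^2\Big\}\le\alpha.$$
Proposition 1 now gives Theorem 2.

In Corollary 1, the projection on $U$ of any element of $\mathcal B(\kappa)$ has norm at least $1/\sqrt2$. Since $7/(8\sqrt2)>1/2$, (5.1) gives $N(\kappa)\le5^d$. Substituting this and $\lambda_1/\lambda_2=16B$ in (3.1) gives (3.2). ∎

### Proof of Theorem 3 and Corollary 2

Take $\tau=(R_q/s)^{1/q}$, or $\tau=0$ in the $s$-sparse case. Then $b_j\le\tau$ on $S^c$. In the weakly sparse case, $\|\beta^*_{S^c}\|_1\le R_q\tau^{1-q}=s\tau$. Since $\gamma_k\le3/2$, we also have $r\ge\lambda_1\sqrt s$. So (2.3) holds.

Let $\zeta=\kappa_2\log p/n$, and let $k_0$ be the number of eigenvalues below $200\zeta s$. Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors of $\Gamma$ for $\theta_1,\theta_2,\dots$, and put
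$$Q_k(v)=\sum_{i\le k}\gamma_i\langle\phi_i,v_T\rangle^2,\qquad\rho_k=25\zeta sr^2\,\mathbb I[k>k_0].$$
We claim that
$$v^TWv\ge Q_k(v)-\rho_k\qquad\text{for all }v\in\mathcal K\text{ and }k\le|T|. \tag{5.4}$$
For $k\le k_0$ this follows from $W\succeq\lambda_2I$. For $k>k_0$ it follows from (3.3), which implies $\|Xv\|_2^2/n\ge\frac12v_T^T\Gamma v_T-\zeta\|v\|_1^2$.

For each $k\ge1$ with $k+t<s$, let $g_k=96\lambda_1r\sqrt{k+t}$. For $u\in\mathcal N_k$, define
$$E_{k,u}=\Big\{v:\sum_{i\le k}u_i\sqrt{\gamma_i}\,\langle\phi_i,v_T\rangle\ge\sqrt{g_k+\rho_k}\Big\}.$$
The set $E_{k,u}\cap\mathcal K$ is convex. Applying (5.4) to midpoints gives $g(E_{k,u})\ge g_k$. Therefore
$$\sum_{k,u}\pi(E_{k,u})\le12\sum_{k\ge1}5^ke^{-9(k+t)}\le e^{-t}.$$

It remains to show that these sets cover $\mathcal F$. Suppose that $v\in\mathcal F$ avoids all of them. Use (5.1) when $k+t<s$, and use (5.4) with $v^TWv\le\lambda_1\sqrt s\,r$ otherwise. In both cases,
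$$Q_k(v)\le192\lambda_1r\sqrt{\min(k+t,s)}+2\rho_k.$$
Moreover,
$$\sqrt{\min(k+t,s)}\le\sqrt{\min(t,s)}+\sum_{i\le\min(k,s)}i^{-1/2}.$$
Let $c_k=1/\gamma_k-1/\gamma_{k+1}\ge0$, with $1/\gamma_{|T|+1}=0$, so that $\sum_{k\ge i}c_k=1/\gamma_i$. Summation by parts gives
$$r^2=\sum_kc_kQ_k(v)\le192\lambda_1r\Big(\frac{\sqrt{\min(t,s)}}{\gamma_1}+\sum_{i\le s}\frac1{\sqrt i\,\gamma_i}\Big)+\frac{50\zeta sr^2}{\gamma_{k_0+1}}.$$
The first term is at most $0.48r^2$ by (3.4). The second vanishes if $k_0=|T|$, and otherwise is at most $r^2/2$ because $\gamma_{k_0+1}\ge100\zeta s$. This is a contradiction, so Proposition 1 applies and proves Theorem 3.

In Corollary 2, we have $\gamma_k\ge\gamma$ for $k>d$, $\tau\le\lambda_1/\gamma$ and $s\le2R_q(\lambda_1/\gamma)^{-q}$. The result follows by splitting the sum in (3.4) at $k=\min(d,s)$. ∎

### Proof of Proposition 2

A unit vector $v$ in the cone of any support of size at most $s$ has $\|v\|_1\le4\sqrt s$. Hence
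$$\|Xv\|_2^2/n\ge\frac{\kappa_1}2\mathrm{dist}(v,U)^2-\frac{16\kappa_2s\log p}n\ge\frac{\kappa_1}2\mathrm{dist}(v,U)^2-\frac{\kappa_1}8.$$
If $v\in\mathcal B(\kappa_1/4)$, this gives $\mathrm{dist}(v,U)^2\le1/2$, as required.

(a) Let $S=\{1,\dots,s\}$ and $y_j=\beta_j^*+\epsilon_j/\sqrt n$ for $j\in S$. The Lasso with parameter $\lambda>0$ separates over the two blocks, and $\hat\beta_S$ minimizes $\|\Pi(y-\beta)\|_2^2+\lambda\|\beta\|_1$. Thus
$$\Pi(y-\hat\beta_S)=\lambda z/2$$
for a subgradient $z$ of the $\ell_1$ norm at $\hat\beta_S$. It follows that $\sum_jz_j=0$. It also follows that $\hat\beta_j$ is the soft threshold of $y_j-a$ at level $\lambda/2$, where $a$ is the average of the entries of $y-\hat\beta_S$.

By symmetry, assume that $J=\{j:\beta_j^*=B\}$ has more than $s/2$ elements. Since $\sum_jz_j=0$, some $j\in J$ has $\hat\beta_j\le0$. Soft thresholding is 1-Lipschitz. So, on the second event in (5.3), every $j\in J$ has
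$$\hat\beta_j\le2\|\epsilon\|_\infty/\sqrt n\le\lambda_1/2\le B/2.$$
Hence $\|\hat\beta-\beta^*\|_2^2\ge sB^2/8$.

(b) We use the fact that $0\le Z\le M$ and $\mathbb EZ\ge M/4$ imply $P(Z\ge M/8)\ge1/8$.

First take $b_j=B\,\mathbb I[j\le2d]$. Each pair $(2i-1,2i)$ has opposite signs with probability $1/2$. Its two possible values $\pm(B,-B)$ then give the same data and are $2\sqrt2B$ apart. So the squared error on the pair is at least $2B^2$ with probability at least $1/4$. Letting $Z$ count such pairs gives the bound $B\sqrt d/2$.

Next form $s$ disjoint blocks of size $m=\lfloor p/s\rfloor\ge2$. In each block, independently, place one entry of magnitude $a=\frac\sigma2\sqrt{\log m/n}\le B$ at a uniform position. Given the other blocks, there are $2m$ signed possibilities. By (A1), each has Kullback–Leibler divergence at most $(\log m)/8$ from the law in which the block is zero.

By Fano's inequality, any rule misidentifies the block with probability at least
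$$1-\frac{(\log m)/8+\log2}{\log(2m)}\ge\frac7{16}.$$
The possibilities are at least $\sqrt2a$ apart, so the squared error on the block is at least $a^2/2$ with probability at least $7/16$. Letting $Z$ count such blocks gives the bound $a\sqrt s/4$ with probability at least $1/8$. This holds on average over $b$, and hence for some $b$. Use whichever of the two constructions gives the larger bound. ∎

### Proof of Proposition 3

(a) Let $n=2s$ and $X_j=\sqrt n\,(e_j,0)\in\mathbb R^s\times\mathbb R^s$ for $j\le s$. Split $S$ into blocks of size $m$. For each block $I$, choose one vector $z$ from each pair $\pm z\in\{\pm1\}^I$, extend it by zeros to $\mathbb R^s$, and add the column $\frac{2\sqrt n}m(z,z)$. Its squared norm is $8n/m\le n$.

Writing $y=\frac2m\sum_zv_zz$, we have
$$\|Xv\|_2^2/n=\|v_S+y\|_2^2+\|y\|_2^2\ge\|v_S\|_2^2/2.$$
Also $\langle\varsigma_S,y\rangle\le2\|v_{S^c}\|_1$, with equality only if $v_{S^c}$ is carried by the columns with $z=\pm\varsigma_I$. With $w=v_S+y$, this gives
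$$H(v)\ge\|w\|_2^2+\lambda_1\langle\varsigma_S,w\rangle+\|y\|_2^2-\frac{\lambda_1}2\langle\varsigma_S,y\rangle.$$
The right side is minimized only at $w=-\lambda_1\varsigma_S/2$ and $y=\lambda_1\varsigma_S/4$.

At these values, equality holds exactly when $v_S=-3\lambda_1\varsigma_S/4$ and each block uses only its matching column, with a coefficient of magnitude $m\lambda_1/8$. Hence $\|\hat\Delta_{S^c}\|_2=\lambda_1\sqrt{sm}/8$.

For the second design, take $m=s$, keep only the added column with $z=(1,\dots,1)$, and append zero columns until $p=2s$. The same computation applies when all signs are positive.

(b) Put $B=\lambda_1/(16\lambda_2)$. The problem separates over coordinates, and for $k\le s$,
$$|\hat\Delta_k|=\min\Big\{B,\ \frac{\lambda_2B+\lambda_1/2}{\theta_k+\lambda_2}\Big\}\ge\frac{\lambda_1}{16\gamma_k}.$$
This proves the first inequality. The second follows from the Cauchy–Schwarz inequality. ∎

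## References

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics* **46**, 3603–3642.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electronic Journal of Statistics* **2**, 1153–1194.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics* **37**, 2145–2177.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* **42**, 2340–2381.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electronic Journal of Statistics* **5**, 1184–1226.

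Jia, J. and Yu, B. (2010). On model selection consistency of the Elastic Net when $p\gg n$. *Statistica Sinica* **20**, 595–611.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Liu, H. and Jia, J. On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2009). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Advances in Neural Information Processing Systems* **22**, 1348–1356.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11**, 2241–2259.

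Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc. B* **58**, 267–288.

Tropp, J. A. (2008). On the conditioning of random subdictionaries. *Applied and Computational Harmonic Analysis* **25**, 1–24.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research* **11**, 3519–3540.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301–320.
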